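\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\newtheorem{asump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\begin{document}
\title{A Lusin theorem for proximal mappings\\ and the U-Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smooth U-Lagrangians are usually obtained by assuming that the function has a special structure. We show that no structure is needed once a set of small measure is discarded. The proximal mapping of any closed convex function agrees, on all but an arbitrarily small part of a given set of finite measure, with a continuously differentiable proximal mapping of another convex function. Hence the subdifferential graph of any prox-regular function locally agrees, up to small measure, with that of a function which has the same modulus of prox-regularity, a $\mathcal C^1$ subdifferential graph, and $\mathcal C^2$ U-Lagrangians at every point.
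\end{abstract}
\textbf{Keywords} UV-decomposition, U-Lagrangian, prox-regular functions, proximal mapping, Lusin property

\section{Introduction}
The U-Lagrangian of \cite{LOS} eliminates the nonsmooth directions $\V$ of a convex function by partial minimization, so that second-order calculus can be done on the complement $\U$. Liu, Eberhard and Luo \cite{LEL} localized this construction to prox-regular functions and compared the resulting fast tracks \cite{MS} with partial smoothness \cite{Lewis}. There the smooth substructure is a hypothesis. It is known to be present for certain composite functions \cite{Lewis,Liu} and for generic tilts of semialgebraic functions \cite{DIL}, and a $\mathcal C^{1,1}$ version follows from tilt stability \cite{ELL}. For an arbitrary convex function, $\gph\partial f$ has a tangent space almost everywhere \cite{R85} and the singular sets are $\mathcal C^2$-rectifiable \cite{Alberti}. Neither fact gives smoothness in a neighborhood of any point.

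The property that makes U-Lagrangians $\mathcal C^2$ is that $\gph\partial f$ be a $\mathcal C^1$ manifold. For convex $f$ this means that the proximal mapping is $\mathcal C^1$. The property is studied in \cite{HS}, and partial smoothness amounts to adding a constant rank condition to it \cite{LL}. We prove that every convex function acquires it after a small modification. Given a proper l.s.c. convex $f$ and a set $E$ of finite measure, there is a convex $\tilde f$ whose proximal mapping is $\mathcal C^1$ on $\R^n$ and equals that of $f$ on all but an arbitrarily small part of $E$ (Theorem \ref{th:main}). The version for prox-regular functions is Theorem \ref{th:prox}.

Whitney extension gives a $\mathcal C^1$ map which agrees with a proximal mapping on a large set, but this map need not be proximal. The closest results that preserve convexity are the $\mathcal C^{1,1}$ Lusin theorem of Azagra and Haj{\l}asz \cite{AH} and the $\mathcal C^2$ Lusin theorem of Azagra, Drake and Haj{\l}asz \cite{ADH}. The latter assumes strong convexity, so the constraint on the Hessian is never active. A Moreau envelope $\varphi$ must satisfy the two constraints $0\preceq\nabla^2\varphi\preceq I$. The upper one is active on $\V$, the lower one is active where $f$ has no curvature, and both can be active together on a set of positive measure. Unlike in \cite{AH,ADH}, the function values cannot then be preserved. The function we construct equals $f(x)+\delta\dim\partial f(x)$ on the contact set, with $\delta>0$ small.

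The proof separates the two constraints. In Section \ref{s:hess} we show that a convex function splits off a quadratic on almost all of its small sublevel sets, and that U-Hessians are almost always affine in the subgradient. In Section \ref{s:min} we deduce a form of Alexandrov's theorem with convex test functions. This supplies one obstacle for each constraint, and in Section \ref{s:prox} we insert a smooth Moreau envelope between the two obstacles. Section \ref{s:U} returns to the U-Lagrangian.

Our notation follows \cite{RW}. We put $Q(z)=\frac12\|z\|^2$, and $M[\xi]=\ip{M\xi,\xi}$ for a symmetric matrix $M$. Lebesgue measure is $|\cdot|$ and Hausdorff measure is $\mathcal H^d$. For a convex function, $\nabla^2$ is the Alexandrov Hessian. A locally bounded lower bound for it holds almost everywhere (a.e.) if and only if it holds in the sense of distributions. Two functions have the same \emph{jet} on a set if their values and gradients agree there.

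\section{Preliminaries}
For a proper l.s.c. convex $f$ let $e_f(z)=\min_x\{f(x)+Q(z-x)\}$, and let $P_f(z)$ be the minimizer. By \cite{Moreau} the functions $e_f$ form the convex set
\[
\E=\{\varphi\colon\R^n\to\R\ :\ \varphi\text{ and }\varphi^\sharp:=Q-\varphi\text{ are convex}\}.
\]
If $\varphi=e_f$ then $\varphi^\sharp=e_{f^*}=(f+Q)^*$. The maps $x(z)=\nabla\varphi^\sharp(z)=P_f(z)$ and $p(z)=\nabla\varphi(z)$ are $1$-Lipschitz, and $z\mapsto(x(z),p(z))$ is a bi-Lipschitz parametrization of $\gph\partial f$.

For any function $\chi$ put $\chi^\circ=(Q-\chi)^*$. This transform preserves order, and $e_f^\circ=f+Q$. If $\chi$ is convex, then so is $\chi^\circ-Q=\sup_y\{\chi(\cdot+y)-Q(y)\}$.

\begin{lemma}\label{l:conj}
(i) Let $z$ maximize $\ip{x,\cdot}-\theta$, and let $\theta-\frac12G[\cdot]$ be concave near $z$, where $G\succ0$. If $\theta^*$ is twice differentiable at $x$, then $\nabla\theta^*(x)=z$ and $\nabla^2\theta^*(x)\succeq G^{-1}$.

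(ii) Let $k-Q$ be finite and convex, let $\Omega$ be open, and let $\partial k(\Omega)$ lie in a closed ball $Z$. Let $\Gamma(x,z)\succ0$ be continuous, with every $\Gamma(x,\cdot)[\xi]$ convex on $Z$. If $\nabla^2k\succeq\Gamma(x,\nabla k)$ a.e. in $\Omega$, then $\nabla^2k^*(z)\preceq\Gamma(\nabla k^*(z),z)^{-1}$ for a.e. $z$ with $\nabla k^*(z)\in\Omega$.
\end{lemma}
\begin{proof}
(i) For small $\zeta$ we have $\theta(z+\zeta)\le\theta(z)+\ip{x,\zeta}+\frac12G[\zeta]$. Taking $\zeta=G^{-1}\xi$ gives $\theta^*(x+\xi)\ge\theta^*(x)+\ip{z,\xi}+\frac12G^{-1}[\xi]$.

(ii) By Jensen's inequality the mollifications $k_r$ satisfy $\nabla^2k_r\succeq\Gamma(x,\nabla k_r)-o(1)I$ locally uniformly in $\Omega$. Invert this inequality and let $r\to0$. Then $\nabla k_r^*\to\nabla k^*$ locally uniformly and the Hessians converge weakly.
\end{proof}

The next lemma is a finite-dimensional relative of $K$-divisibility in interpolation theory \cite{BK}.

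\begin{lemma}\label{l:semi}
Let $N_0\ge N_1\ge\cdots$ be seminorms on a space of dimension $m$, and suppose that the sequence is finite or tends to $0$. There are seminorms $n_i$ with $N_j\le\sum_{i\ge j}n_i\le C_mN_j$ for all $j$, where $C_m$ depends only on $m$.
\end{lemma}
\begin{proof}
We use induction on $m$, with $C_0=0$, and discard the zero seminorms. Divide the indices into consecutive finite blocks. If a block starts at $j_0$, the next one starts at the first $j$ with $N_j\le\frac12N_{j_0}$.

For a block $[j_0,j_1]$ take $e$ with $N_{j_1}(e)>\frac12N_{j_0}(e)$, and a linear form $\lambda$ with $|\lambda|\le N_{j_1}$ and $\lambda(e)=N_{j_1}(e)$. Let $\bar N_j(v)=\min_tN_j(v-te)$. For $j$ in the block and the minimizing $t$ we have $|t|\lambda(e)\le|\lambda(v)|+\bar N_j(v)$. Hence $N_j\le3\bar N_j+2|\lambda|$.

Let $\bar n_i$ be given by the induction hypothesis for $\bar N_{j_0},\dots,\bar N_{j_1}$ on the quotient by $\R e$. Put $n_i=3\bar n_i$, and add $2|\lambda|$ when $i=j_1$. Then $N_j\le\sum_{i=j}^{j_1}n_i\le(3C_{m-1}+2)N_j$. The first seminorms of the later blocks are at most $N_j,\frac12N_j,\frac14N_j,\dots$, so $C_m=3(3C_{m-1}+2)$ works.
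\end{proof}

\begin{asump}\label{a:1}
The function $\varphi\colon\R^n\to\R$ is convex, $\nabla\varphi$ is $1$-Lipschitz, and $\varphi(z)/\|z\|\to\infty$ as $\|z\|\to\infty$.
\end{asump}

The \emph{face} with slope $p$ is the compact convex set $F_p=\{\nabla\varphi=p\}$. We write $F(z)$ for the face containing $z$. The image $\nu$ of Lebesgue measure under $\nabla\varphi$ is a Radon measure.

\begin{proposition}[Caravenna and Daneri \cite{CD}]\label{p:CD}
Under Assumption \ref{a:1}, Lebesgue measure disintegrates as $\int\mu_p\,d\nu(p)$, where for $\nu$-a.e. $p$ the probability measure $\mu_p$ is equivalent to $\mathcal H^{\dim F_p}$ restricted to $F_p$.
\end{proposition}

In particular $z\in\ri F(z)$ for a.e. $z$, and a set of full Lebesgue measure is dense in almost every face.

\section{The U-Hessian along a face}\label{s:hess}
Assumption \ref{a:1} holds in this section and the next. Let $\ell_p$ be the affine function with slope $p$ that supports $\varphi$, and put $D_p=\varphi-\ell_p$. The \emph{section} of height $h$ is $S_h(p)=\{D_p\le h\}$. It decreases to $F_p$ as $h\downarrow0$, and $\|\nabla\varphi-p\|\le\sqrt{2h}$ on it.

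Covering lemmas for sections appear in \cite{CG} under a doubling condition. We avoid that condition by using only the central part of a section, as is done for caps in \cite{ELR}.

\begin{lemma}\label{l:dens}
Let $P$ be a Borel set. For $\nu$-a.e. $p\in P$,
\[
|S_h(p)\cap\{\nabla\varphi\in P\}|\,/\,|S_h(p)|\to1\quad\text{as }h\downarrow0.
\]
\end{lemma}
\begin{proof}
For small $t>0$ define the \emph{core} of $S=S_h(p)$ as the set of $y$ with $D_p(y)\le(1-t)h$ and $y+t(S-S)\subset S$. If $c$ is the centroid of $S$, then $S-S\subset(n+1)(S-c)$. So for $z\in F_p$ the core contains $tz+(n+1)tc+(1-(n+2)t)S$. Given $\delta>0$, fix $t$ so that every core has measure at least $(1-\delta/2)|S|$.

Let $y$ lie in the cores of $S$ and $S'$, of heights $h$ and $h'\le2h$, and let $\xi\in t(S'-S')$. The second difference $\varphi(y+\xi)+\varphi(y-\xi)-2\varphi(y)$ is at most $4h$. With step $t\xi/2$ it is therefore at most $2th$, so one of the points $y\pm t\xi/2$ is in $S$. Thus $S'\subset S+2t^{-2}(S-S)$.

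Consider the sections of height at most $1$ in which a given set $N$ has density at least $\delta$. Going through dyadic ranges of heights in decreasing order, select a maximal family with disjoint cores. Each selected core meets $N$ in measure at least $\delta|S|/2$. By the previous paragraph, the union of all the sections considered has outer measure at most $C(\delta,n)|N|$.

Take $N=\{\nabla\varphi\in O\setminus P\}$, where $O\supset P$ is open and $\nu(O\setminus P)$ is arbitrarily small. If $p\in P$ and the lower limit of the ratio is less than $1-\delta$, then $F_p$ lies in this union. Hence such $p$ form a $\nu$-null set.
\end{proof}

We now consider the quotients
\[
\Delta_r(z,\xi)=2r^{-2}\big(\varphi(z+r\xi)-\varphi(z)-r\ip{\nabla\varphi(z),\xi}\big)\in[0,\|\xi\|^2].
\]
They are convex in $z$ along each face, and so equi-Lipschitz on compact subsets of its relative interior. By Alexandrov's theorem and Proposition \ref{p:CD}, for $\nu$-a.e. $p$ they converge as $r\to0$ on a dense subset of $F_p$. They then converge locally uniformly on $\ri F_p$ to $A(z)[\xi]$, where $A=\nabla^2\varphi$. For $z'=(1-s)z+sz''$ in $F_p$, convexity gives $(1-s)A(z')\preceq A(z)$. Hence $\V_p=\ker A(z)$ and $\U_p=\V_p^\perp$ do not depend on $z\in\ri F_p$.

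\begin{definition}
A compact set $P$ of such slopes is \emph{regular} if each $\mu_p$, $p\in P$, has support $F_p$ and the following hold whenever $p_k\to p$ in $P$.

(i) $F_{p_k}\to F_p$ and $\V_{p_k}\to\V_p$, with eventually equal dimensions, and $\mu_{p_k}\to\mu_p$ weakly.

(ii) If $F_{p_k}\ni z_k\to z\in\ri F_p$ and $r_k\to0$, then $A(z_k)\to A(z)$ and $\Delta_{r_k}(z_k,\cdot)\to A(z)[\cdot]$ locally uniformly.
\end{definition}

Let $F_p^i$ be $F_p$ contracted about its centroid by the factor $1-1/i$. Apply Lusin's theorem to the objects in (i), and for every $i$ apply Egorov's theorem to the uniform convergence of $\Delta_r$ on $F_p^i$. This shows that regular sets exhaust every bounded set of slopes in $\nu$-measure.

When $p$ is fixed, we place the origin in $\ri F_p$ and drop the index $p$. Let $\W\subset\V$ be the span of $F$, and let $\Y=\V\cap\W^\perp$. We write $z=u+v$ and $v=w+y$, with $u\in\U$, $w\in\W$ and $y\in\Y$. For $w\in\ri F$ let $H(w)$ be the inverse of $A(w)$ on $\U$.

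\begin{theorem}\label{th:split}
For $\nu$-a.e. $p$ the map $H$ is the restriction of an affine map on $\W$. Moreover there are a constant $C$ and linear maps $a_h\colon\V\to\U$, with $a_h\to0$ as $h\to0$, such that for each $\delta\in(0,\frac12]$ and all sufficiently small $h$,
\begin{align}
\sqrt h\,\|(a_h-a_{h/4})v\|&\le\delta\,(h+D(z)),\label{e:a}\\
\ip{\pi,u-a_hv}-\tfrac12H(w)[\pi]&\le(1-\delta)D(z)+C\delta h\label{e:b}
\end{align}
for all $z\in\R^n$ and all $\pi\in\U$ with $\|\pi\|\le\sqrt h$.
\end{theorem}
\begin{proof}
We may assume that $p$ lies in a regular set $P$ and satisfies the conclusion of Lemma \ref{l:dens}. Let $a_h$ minimize $\int_{S_h}\|u-av\|^2dz$ among the linear maps $a$ that vanish on $\W$. It suffices to prove the assertions along a subsequence of any sequence $h_k\to0$. Write $S_k=S_{h_k}$.

\emph{Step 1: normalization.} For a fixed $t$, choose $z_k$ in the core of $S_k$ with $\nabla\varphi(z_k)\in P$. Along a subsequence, $z_k$ tends to a point of $\ri F$, where $A$ is positive definite on $\U$. Second differences at $z_k$ with steps in $t(S_k-S_k)$ are at most $2h_k$. By regularity, $\U\cap(S_k-S_k)$ has diameter $O(\sqrt{h_k})$.

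The Hahn--Banach theorem now gives linear maps $b_k\colon\V\to\U$ with $u-b_kv=O(\sqrt{h_k})$ on $S_k$. Since $F\subset S_k$ and $w$ is bounded on $S_k$, we may take $b_k=0$ on $\W$. By John's theorem there are automorphisms $L_k$ of $\Y$ such that $L_k^{-1}$ maps the projection of $S_k$ on $\Y$ onto a set which contains a unit ball and lies in a fixed ball. Put
\[
T_k(u+w+y)=\sqrt{h_k}\,u+b_kL_ky+w+L_ky,\qquad\Phi_k=h_k^{-1}D\circ T_k .
\]
The sets $\{\Phi_k\le1\}$ are uniformly bounded and contain $F$ and the unit ball of $\U$. By the choice of $L_k$ they contain balls of a fixed radius. So a subsequence epi-converges to a level-bounded convex $\Phi\ge0$ which vanishes on $F$. The convergence is locally uniform on the nonempty interior $O$ of $\dom\Phi$ \cite[7.6, 7.17]{RW}. As $\Phi_k\ge0$ and $\nabla^2_{uu}\Phi_k\preceq I$, we have $O+\U=O$. The projection of $O$ on $\W$ is $\ri F$.

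\emph{Step 2: the limit is quadratic in $u$.} Let $G_k=T_k^{-1}\{\nabla\varphi\in P\}$. Lemma \ref{l:dens}, used at the heights $Rh_k$, gives $|\Sigma\setminus G_k|\to0$ for every compact $\Sigma\subset O$. If $G_k\ni\zeta_k\to u+w+y\in O$, then $T_k\zeta_k\to w$. Regularity therefore shows that $\nabla^2_{uu}\Phi_k\to A(w)$ uniformly on $\Sigma\cap G_k$, and hence in $L^1_{\rm loc}(O)$. It also shows that
\[
\Phi=\tfrac12A(w)[u-a(v)]+\omega(v)\quad\text{on }O,
\]
with $a$ continuous and $\omega\ge0$ convex. For each $\pi\in\U$ the function
\begin{equation}\label{e:lag}
\min_u\{\Phi(u+v)-\ip{\pi,u}\}=\omega(v)-\ip{\pi,a(v)}-\tfrac12H(w)[\pi]
\end{equation}
is convex in $v$. Letting $\|\pi\|\to\infty$, we see that $H$ is concave and that $a$ is affine in $y$ for fixed $w$. Approach $w\in\ri F$ along a segment from a point of $O$ with the same $\W$-component. Then $\Phi\to\Phi(w)=0$, so this affine map vanishes at $y=0$. Thus $a(v)=b(w)y$, with $b$ continuous on $\ri F$.

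\emph{Step 3: nearby faces.} Let $\Sigma\subset O$ be compact. Consider a face of $\Phi_k$ through a point $\zeta_k\in\Sigma\cap G_k$. By regularity, $\zeta_k$ is uniformly interior to this face: every segment in the face that ends at $\zeta_k$ can be prolonged in a fixed proportion. Since $\Phi_k$ is affine and nonnegative on the face, the face lies in $\{\Phi_k\le R\}$ for some $R=R(\Sigma)$.

Every limit of such faces is therefore the graph of an affine map over $F$, contained in $\dom\Phi$ and meeting $O$. Its part over $\ri F$ lies in $O$. In particular, for large $k$ the parts of these faces over a compact subset of $\ri F$ stay in a compact subset of $O$.

\emph{Step 4: $b$ is constant.} We may assume that $\U$, $\W$ and $\Y$ are nonzero. Let $g$ be $\Phi_k-\Phi_m$ multiplied by a fixed smooth cutoff supported in $O$. By Step 2, $\|\nabla_{uu}^2g\|_{L^1}\to0$ as $k,m\to\infty$. By convexity, $\|\nabla^2_{vv}g\|_{L^1}$ is bounded. Apply the weak $(1,1)$ estimate for second-order Riesz transforms \cite[Chapters II, III]{Stein} after rescaling $u$. It gives
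\[
|\{\|\nabla^2_{uv}g\|>\lambda\}|\le\frac{C(n)}{\lambda}\big(s\|\nabla^2_{uu}g\|_{L^1}+s^{-1}\|\nabla^2_{vv}g\|_{L^1}\big)\quad\text{for all }s,\lambda>0 .
\]
So $\nabla^2_{uv}\Phi_k$ is locally Cauchy in measure. It is bounded in $L^2_{\rm loc}$, because $\nabla^2\Phi_k\succeq0$ and $\nabla^2_{uu}\Phi_k\preceq I$. Hence it converges in $L^1_{\rm loc}(O)$, and $\nabla^2_{uy}\Phi_k\to-A(w)b(w)$.

For large $k$, at the points of $G_k$ in a compact subset of $O$, the kernel of $\nabla^2\Phi_k$ is the graph of a linear map $\beta_k\colon\V\to\U$. This map depends only on the face, and $\nabla^2_{uv}\Phi_k=-\nabla^2_{uu}\Phi_k\,\beta_k$. Thus $\beta_k|_\Y-b(w)\to0$ in $L^1(\Sigma'\cap G_k)$ for every compact $\Sigma'\subset O$.

Fix a closed ball $\Sigma\subset O$ and a nonzero continuous $\chi\ge0$ with compact support in $\ri F$. The faces that meet $\Sigma\cap G_k$ have total volume bounded below. By Step 3 and disintegration, one of them corresponds to a slope $p_k\in P$ with
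\[
\int\chi(w)\,\big\|\beta_k|_\Y-b(w)\big\|\,d\mu_{p_k}\to0 .
\]
In this integral $\beta_k$ is a constant. Since $\mu_{p_k}\to\mu_p$ and $\mu_p$ has support $F$, the map $b$ is constant on $\{\chi>0\}$. Hence it is constant on $\ri F$.

\emph{Step 5: conclusion.} Given $\pi\in\U$, choose $\zeta\in O$ with $\nabla_u\Phi(\zeta)=\pi$, and points $G_k\ni\zeta_k\to\zeta$. The faces through $\zeta_k$ subconverge to an affine graph over $F$. On it, $\Phi$ equals a supporting affine function with $\U$-slope $\pi$. By \eqref{e:lag}, $\omega(v)-\frac12H(w)[\pi]$ is affine along this graph over $\ri F$. Both terms are convex, so $H[\pi]$ is affine.

The $\U$-slices of $\{\Phi\le1\}$ and $\{\Phi\le\frac14\}$ are symmetric about $by$. So in the normalized coordinates both $a_{h_k}$ and $a_{h_k/4}$ tend to $b$. This gives $\|(a_{h_k}-a_{h_k/4})v\|=o(\sqrt{h_k})$ on $S_k$. Inequality \eqref{e:a} follows, because $hz/(h+D(z))\in S_h$.

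It also gives $u-a_{h_k}v=O(\sqrt{h_k})$ on $S_k$. As $A(0)$ vanishes on $\V$, the set $\V\cap S_k$ contains a ball about $0$ of radius $M_k\sqrt{h_k}$ with $M_k\to\infty$. Hence $a_{h_k}\to0$.

Finally let $H\preceq C'I$ on $F$, and let $\pi_k/\sqrt{h_k}\to\pi$ with $\|\pi\|\le1$. In the normalized coordinates, the convex functions $h_k^{-1}\big((1-\delta)D-\ip{\pi_k,u-a_{h_k}v}+\frac12H(w)[\pi_k]\big)$ epi-converge to
\[
(1-\delta)\Phi-\ip{\pi,u-by}+\tfrac12H(w)[\pi].
\]
By Fenchel's inequality this limit is at least $-C'\delta$ and at least $\frac14\Phi-2C'$. So it is level-bounded, and the infima converge \cite[7.32, 7.33]{RW}. This proves \eqref{e:b} with $C=C'+1$.
\end{proof}

For a partly smooth function the U-Hessian is the Hessian of a Lagrangian, so it is affine in the multiplier. Theorem \ref{th:split} gives the same conclusion almost everywhere with no manifold present.

\begin{corollary}
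Let $f$ be finite and convex. For $\mathcal H^n$-a.e. $(x,\bar g)\in\gph\partial f$ there is a subspace $\U$ with the following property. For every $g\in\ri\partial f(x)$, $f$ is twice epi-differentiable at $x$ for $g$, and $d^2f(x|g)$ is a quadratic form with domain $\U$ that depends affinely on $g$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:split} to $(f+Q)^*$, whose faces are the sets $x+\partial f(x)$. By \cite[13.21]{RW}, $d^2f(x|g)$ is the form $H(x+g)-I$ on $\U$ and is $+\infty$ elsewhere.
\end{proof}

\section{Convex minorants}\label{s:min}
\begin{definition}
A convex function $l\le\varphi$ is \emph{tight} at $z$ if $l(z)=\varphi(z)$ and, for every $\eta>0$, $\nabla^2l\succeq A(z)-\eta I$ a.e. in some neighborhood of $z$.
\end{definition}

Alexandrov's theorem gives local minorants with Hessian $A(z)-\eta I$, but these are not convex when $A(z)$ is singular. A convex minorant has to follow the subspaces $u=a_hv$ through all scales.

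\begin{theorem}\label{th:min}
For $\nu$-a.e. $p$ there is a convex $l_p\le\varphi$ with $\{l_p=\varphi\}=F_p$ which is tight at every point of $\ri F_p$.
\end{theorem}
\begin{proof}
Take $p$ as in Theorem \ref{th:split}. Put $r_j=2^{-j}$ and $h_j=r_j^2$, and write $a_j$ for $a_{h_j}$. Let $c>0$ be a small constant depending only on $n$. Choose $j_0$ and a sequence $\delta_j\downarrow0$, $j\ge j_0$, with $\delta_{j+1}\ge0.9\,\delta_j$, such that at height $h_j$ inequality \eqref{e:a} holds with $c\delta_j$ and \eqref{e:b} holds with $\delta_j$. All indices below are at least $j_0$. The seminorms $N_j(v)=\sup_{k\ge j}r_k\|(a_k-a_{k+1})v\|$ satisfy
\[
N_j(v)\le c\,\delta_j(h_j+D(z)),\qquad N_j(v)=o(r_j)\|v\| .
\]
Let $n_i$ be given by Lemma \ref{l:semi}. Applying the Hahn--Banach theorem in each coordinate, we can write $r_k(a_k-a_{k+1})=\sum_{i\ge k}b_{ki}$, where $b_{ki}$ is linear and $\|b_{ki}v\|\le\sqrt n\,n_i(v)$. Define
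\[
\tilde a_j=a_j+\sum_{k<j}r_k^{-1}\sum_{i\ge j}b_{ki},\qquad m_j=\sqrt n\sum_{i\ge j}n_i .
\]
Then $\tilde a_j-\tilde a_{j+1}=\sum_{k\le j}r_k^{-1}b_{kj}$, and so
\begin{equation}\label{e:m}
r_j\|(\tilde a_j-a_j)v\|\le m_j(v),\qquad r_{j+1}\|(\tilde a_j-\tilde a_{j+1})v\|\le m_j(v)-m_{j+1}(v).
\end{equation}
In particular $\tilde a_j\to0$. For $c$ small enough we have $2m_j\le\delta_j(h_j+D)$.

Put $\varepsilon_j=(C+2)\delta_j$. For $\pi\in\U$ with $\|\pi\|\le r_j$, consider the convex function
\[
\lambda_{j,\pi}(z)=\ip{\pi,u-\tilde a_jv}-\tfrac12H(w)[\pi]+m_j(v)-\varepsilon_j\big(h_j+8\|\pi\|^4/h_j\big).
\]
By \eqref{e:b} and \eqref{e:m}, $\lambda_{j,\pi}\le D-\delta_jh_j$. Also $\lambda_{j,\pi}(z)\to0$ as $j\to\infty$, uniformly in $\pi$. Hence $l=\sup_{j,\pi}\lambda_{j,\pi}$ is convex, $0\le l\le D$, and $l<D$ off $F$. If $\|\pi\|=r_{j+1}$, then \eqref{e:m} gives
\begin{equation}\label{e:edge}
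\lambda_{j,\pi}-\lambda_{j+1,\pi}\ge(9\varepsilon_{j+1}-6\varepsilon_j)h_{j+1}>0 .
\end{equation}

Fix $\bar z\in\ri F$ and $\eta>0$, and put $A=A(\bar z)$. Let $l^J$ be the maximum of the $\lambda_{j,\pi}$ with $j\le J$, so that $l^J\ge-\varepsilon_Jh_J$. Fix $j_1\ge j_0$. If $D(z)<\delta_{j_1}h_{j_1}/2$ and $J$ is large, then $l^J(z)$ is attained with $j>j_1$. By \eqref{e:edge} it is attained with $\|\pi\|<r_j$. Therefore
\[
l^J(z+\xi)\ge\lambda_{j,\pi+A\xi}(z+\xi)
\]
for small $\xi$, with equality at $\xi=0$. The right side is a convex function of $\xi$ plus a polynomial whose Hessian at $0$ is
\[
A+O\big(\|\tilde a_j\|+r_j+\varepsilon_j+\|z-\bar z\|\big).
\]
Taking $j_1$ large, we get $\nabla^2l^J\succeq A-\eta I$ a.e. on a ball about $\bar z$ that does not depend on $J$. Let $J\to\infty$ and put $l_p=\ell_p+l$.
\end{proof}

\begin{corollary}\label{c:min}
Every compact set contains a compact set $K'$, of measure as close to its own as we wish, with the following property. For every nonempty compact $K\subset K'$ there is a convex $l$ with $\varphi-1\le l\le\varphi$ and $\{l=\varphi\}=\bigcup_{z\in K}F(z)$, which is tight on $\bigcup_{z\in K}\ri F(z)$.
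\end{corollary}
\begin{proof}
Let $P$ be regular. For $p\in P$ and convex $l$, let $\varrho_i(p,l)$ be the largest $r\in[0,1]$ such that $\nabla^2l\succeq A(z)-I/i$ a.e. on $B(z,r)$ for all $z\in F_p^i$. These functions are upper semicontinuous, so the pairs $(p,l)$ satisfying Theorem \ref{th:min} form a Borel subset of $P\times C(\R^n)$. By von Neumann's selection theorem and Lusin's theorem there is a compact $P'\subset P$, of nearly the same $\nu$-measure, on which $l_p$ and all the $\varrho_i(p,l_p)>0$ depend continuously on $p$.

Let $K'$ consist of the points of the given set with slope in $P'$, and let $l$ be the maximum of $\varphi-1$ and the $l_p$ with $p\in\nabla\varphi(K)$. The contact set is as stated. Near $\bar z\in\ri F_{\bar p}$, where $\bar p\in\nabla\varphi(K)$, only slopes close to $\bar p$ can attain the maximum. For large $i$, regularity shows that all the corresponding $l_p$ satisfy $\nabla^2l_p\succeq A(\bar z)-2I/i$ on a common ball about $\bar z$. So does their maximum.
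\end{proof}

\section{Proximal mappings}\label{s:prox}
Let $f$ be proper, l.s.c. and convex, and put $\varphi=e_f$. The faces of $\varphi$ and of $\varphi^\sharp$ through $z$ are
\[
F(z)=\partial f^*(p(z))+p(z),\qquad F^\sharp(z)=x(z)+\partial f(x(z)).
\]
Call $z$ \emph{interior} if it lies in the relative interior of both. Define the continuous function
\[
\beta(z,z')=f(x(z))+f^*(p(z'))-\ip{x(z),p(z')}\ge0 .
\]
A nonnegative affine function that vanishes at a relative interior point of a convex set vanishes on the whole set. Consequently
\begin{equation}\label{e:face}
x'\in\ri\partial f^*(p),\quad x\in\partial f^*(p)\quad\Longrightarrow\quad\partial f(x')\subset\partial f(x),
\end{equation}
and the same holds with $f$ and $f^*$ exchanged.

\begin{asump}\label{a:2}
The function $f$ is finite and convex, and $f-Q$ is constant outside a compact set. The set $K_0$ is compact, and for $z,z'\in K_0$ the equality $\beta(z,z')=0$ implies $\beta(z',z)=0$.
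\end{asump}

Under this assumption $\varphi-Q/2$ is constant outside a compact set, so both $\varphi$ and $\varphi^\sharp$ satisfy Assumption \ref{a:1}. We first show that it costs no generality.

\begin{lemma}\label{l:red}
Let $f$ be proper, l.s.c. and convex, let $0<|E|<\infty$, and let $\epsilon>0$. Put $d(z)=\dim\partial f(P_f(z))$. There are $\delta\in(0,\epsilon)$ and a pair $f_1$, $K_0\subset E$ satisfying Assumption \ref{a:2} such that $|E\setminus K_0|<\epsilon$, and $P_{f_1}=P_f$ and $e_{f_1}=e_f+\delta d$ on $K_0$.
\end{lemma}
\begin{proof}
Almost every $z$ is interior. This property is local, so it follows from Proposition \ref{p:CD} after adding the squared distance to a large ball to $\varphi$ or $\varphi^\sharp$ and rescaling. Choose a nonempty compact $K_0\subset E$ of interior points, with $|E\setminus K_0|<\epsilon$, on which $d$ is continuous.

Let $z,z'\in K_0$ and $\beta(z,z')=0$. By \eqref{e:face}, $\partial f(x(z'))\subset\partial f(x(z))$, so $d(z)\ge d(z')$. If equality holds, then $p(z')\in\ri\partial f(x(z))$, and the dual form of \eqref{e:face} gives $\beta(z',z)=0$. By compactness, for small $\delta$ the function
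\[
\beta_1(z,z')=\beta(z,z')+\delta(d(z)-d(z'))
\]
is positive on $K_0\times K_0$ wherever $d(z)\ne d(z')$. Thus $\beta_1\ge0$, and its zero set is symmetric.

Let $f_1$ be the maximum of $Q-M$ and the affine functions $f(x(z))+\delta d(z)+\ip{p(z),\cdot-x(z)}$, $z\in K_0$. For large $M$, each of these affine functions supports $f_1$ at $x(z)$. So $f_1$ has the required properties, with $\beta_1$ as its function $\beta$.
\end{proof}

From now until Theorem \ref{th:main}, Assumption \ref{a:2} holds and $|K_0|>0$. For interior $z$ put
\[
R(z)=\ri\partial f^*(p(z))+\ri\partial f(x(z)).
\]
By \eqref{e:face}, every $z'\in R(z)$ is interior and has the same sets $\partial f^*(p(z'))$ and $\partial f(x(z'))$ as $z$. Two interior points $z,z'\in K_0$ satisfy $\beta(z,z')=0$ exactly when $R(z)=R(z')$. For a compact set $K\subset K_0$ of interior points, define
\[
\hat K=\bigcup_{z\in K}\big(\conv x(K\cap R(z))+\conv p(K\cap R(z))\big).
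\]
This set is compact, by Carath\'eodory's theorem and the continuity of $\beta$.

Any $e_g\in\E$ with the same jet as $\varphi$ on $K$ has the same jet on $\hat K$. Indeed $g=f$ on $x(K)$ and $g^*=f^*$ on $p(K)$, and equality in Fenchel's inequality passes to the convex hulls above.

We write $A^\sharp=I-A$.

\begin{lemma}\label{l:K}
The set $K$ can be chosen with $|K_0\setminus K|$ arbitrarily small and with the following properties.

(i) $A=\nabla^2\varphi$ exists at every point of $\hat K$ and is continuous on $\hat K$.

(ii) For $\hat z\in\hat K$, $A$ has constant range on $\ri F(\hat z)$, and its inverse $H$ on that range is affine. The same holds for $A^\sharp$ on $\ri F^\sharp(\hat z)$, with inverse $H^\sharp$.

(iii) There is a convex $l_1$ with $\varphi-1\le l_1\le\varphi$ and $l_1=\varphi$ on $K$. For $\hat z\in\hat K$, the set $\{l_1=\varphi\}\cap F^\sharp(\hat z)$ is a nonempty subset of $\hat K$ on which $l_1$ is tight. There is a minorant $l_2$ of $\varphi^\sharp$ with the same properties, with $F(\hat z)$ in place of $F^\sharp(\hat z)$.
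\end{lemma}
\begin{proof}
Let $G$ be the set of interior points at which Theorem \ref{th:split} applies to both faces. By Proposition \ref{p:CD}, for a.e. $z$ the set $G$ is dense in both $F(z)$ and $F^\sharp(z)$. On $R(z)$ the quotients $\Delta_r$ are bounded, convex in the first summand and concave in the second. So they are locally equi-Lipschitz. They converge on a dense family of faces, and hence locally uniformly on $R(z)$.

The kernel of $A$ is constant along the faces $F$, as in Section \ref{s:hess}. It is constant along the faces $F^\sharp$ because $A$ is concave and positive semidefinite there. The same applies to $A^\sharp$. Thus $H$ and $H^\sharp$ are continuous on $R(z)$. Each is affine on a dense family of its faces, hence on all of them. This gives (ii).

Choose $K$ among these points so that both faces vary continuously on $K$, with locally constant dimensions. By Egorov's theorem we may also require that, for each $i$, $\Delta_r$ converges uniformly on the union over $z\in K$ of the sets $R(z)$ contracted by $1-1/i$ about their centroids. By compactness one of these unions contains $\hat K$. This gives (i).

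Finally, take $K$ inside the sets $K'$ of Corollary \ref{c:min} for $\varphi$ and for $\varphi^\sharp$, and let $l_1,l_2$ be the resulting minorants. Let $\hat z\in R(z')\cap\hat K$ with $z'\in K$. For $z\in K$, the face $F(z)$ meets $F^\sharp(\hat z)$ exactly when $p(z)\in\partial f(x(\hat z))=\partial f(x(z'))$, that is, when $R(z)=R(z')$. The intersection is then the point $x(\hat z)+p(z)\in\hat K\cap\ri F(z)$. This proves (iii) for $l_1$, and the argument for $l_2$ is symmetric.
\end{proof}

Our obstacles are $l_1$ and $\bar\varphi=Q-l_2$. They satisfy
\[
f+Q-1\le l_1^\circ\le f+Q\le\bar\varphi^\circ\le f+Q+1 .
\]
Fix open balls $\Omega_0\Subset\Omega$ containing $x(\hat K)$. Fix also a closed ball $Z$ containing $\partial k(\Omega)$ for every convex $k$ with $|k-f-Q|\le1$.

We next express the tightness of $l_1$ by differential inequalities that are convex in the gradient. This is the kind of structure condition used in \cite{ALL}, and it is available because $H^\sharp$ is affine.

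\begin{lemma}\label{l:Gamma}
For each $j\ge1$ there is a smooth field $\Gamma_j(x,z)\succ0$ such that

(i) $\Gamma_j(x,\cdot)[\xi]$ is strongly convex, uniformly in $x$ and in unit vectors $\xi$;

(ii) $\Gamma_j\preceq I$ on $(\Omega\setminus\Omega_0)\times Z$;

(iii) $\nabla^2l_1^\circ\succeq\Gamma_j(x,\nabla l_1^\circ)$ a.e. in $\Omega$;

(iv) $\Gamma_j(x(z),z)\succeq(A^\sharp(z)+I/j)^{-1}$ for $z\in\hat K$.
\end{lemma}
\begin{proof}
Let $\eta=1/(5j)$, $\hat z\in\hat K$ and $\hat x=x(\hat z)$. Extend $H^\sharp$ affinely from $F^\sharp(\hat z)$ to $\R^n$, and put
\[
\Gamma^{\hat x}(z)=(1-2\eta)\big(H^\sharp(z)\oplus\eta^{-1}I\big)+\varrho(z)I,
\]
where the second block acts on $\ker A^\sharp(\hat z)$. Here $\varrho\ge0$ is smooth and strongly convex, is less than $\eta$ on $F^\sharp(\hat z)$, and is large enough elsewhere that $\Gamma^{\hat x}\succ0$. Such a $\varrho$ exists because $H^\sharp\succeq I$ on the face: mollify a large multiple of the squared distance to the face and add a small multiple of $Q$.

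For $\Gamma^{\hat x}$, inequality (iv) is strict on $\hat K\cap F^\sharp(\hat z)$. So it holds for all $z\in\hat K$ with $x(z)$ near $\hat x$.

Let $x_i\to\hat x$ be points where $l_1^\circ$ is twice differentiable, and let $z_i$ maximize $\ip{x_i,\cdot}-Q+l_1$. By Lemma \ref{l:K}(iii), $l_1^\circ(\hat x)=\varphi^\circ(\hat x)$. Hence every limit $\bar z$ of the $z_i$ lies in $\{l_1=\varphi\}\cap F^\sharp(\hat z)$, where $l_1$ is tight. Take $\eta'>0$ small. Along a subsequence with $z_i\to\bar z$, Lemma \ref{l:conj}(i) gives $\nabla l_1^\circ(x_i)=z_i$ and, eventually,
\[
\nabla^2l_1^\circ(x_i)\succeq(A^\sharp(\bar z)+\eta'I)^{-1}\succeq(1-\eta)\big(H^\sharp(\bar z)\oplus\eta^{-1}I\big)\succ\Gamma^{\hat x}(\bar z).
\]
So (iii) holds for $\Gamma^{\hat x}$ near $\hat x$.

Cover $x(\hat K)$ by finitely many such neighborhoods inside $\Omega_0$. On the complement of $x(\hat K)$ use the field $(\frac12+\tau\|z\|^2)I$, with $\tau>0$ so small that it is at most $I$ on $Z$. Combine these fields by a smooth partition of unity in $x$.
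\end{proof}

The following is an insertion theorem in the spirit of Ilmanen's lemma \cite{Ilm}. Its proof compares an envelope with the average of two of its translates, as in the regularity theory of convex envelopes \cite{KK}.

\begin{proposition}\label{p:ins}
There is $\psi\in\E$ with $|\psi-\varphi|\le1$ which has the same jet as $\varphi$ on $\hat K$ and satisfies
\begin{equation}\label{e:ess}
\operatorname*{ess\,lim}_{z\to\hat z}\nabla^2\psi(z)=A(\hat z)\quad\text{for all }\hat z\in\hat K .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: a family of envelopes.} For $s\ge0$ put $\Gamma_j^s=(1+s/s_j)^{-\gamma_j}\Gamma_j$. For $g=\Gamma_j(x,\cdot)[\xi]$, the second derivative of $g(z)\tau^{-\gamma}$ in the direction $(\zeta,a\tau)$ is
\[
\tau^{-\gamma}\big(\nabla^2g[\zeta]-2\gamma a\ip{\nabla g,\zeta}+\gamma(\gamma+1)a^2g\big).
\]
By Lemma \ref{l:Gamma}(i) we can therefore choose $\gamma_j>0$ so small that $\Gamma_j^s(x,z)[\xi]$ is jointly convex in $(z,s)\in Z\times[0,\infty)$ for all $x\in\Omega$ and all $\xi$. Then choose $s_j>0$ so small that $\Gamma_j^s\preceq I$ on $\Omega\times Z$ for $s\ge1/j$.

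Let $\mathcal A_s$ be the set of $k$ such that $k-Q$ is convex, $l_1^\circ\le k\le\bar\varphi^\circ$, and
\[
\nabla^2k\succeq\Gamma_j^s(x,\nabla k)\quad\text{a.e. in }\Omega,\text{ for all }j.
\]
It contains $l_1^\circ$. It is closed under finite maxima. It is also closed under locally uniform limits, as the distributional form of the inequalities shows. So it has a largest element $k_s$.

The map $s\mapsto k_s$ is nondecreasing, and it is concave by the joint convexity of the $\Gamma_j^s$. It is continuous at $0$, since its limit there is in $\mathcal A_0$. Hence $\Theta(z,s)=k_s^*(z)$ is continuous, jointly convex, and nonincreasing in $s$. The function $\psi_s=Q-\Theta(\cdot,s)$ belongs to $\E$ and lies between $l_1$ and $\bar\varphi$. So it has the same jet as $\varphi$ on $K$, and therefore on $\hat K$. By Lemma \ref{l:conj}(ii),
\begin{equation}\label{e:low}
\nabla^2\psi_s(z)\succeq I-\Gamma_j^s(z-\nabla\psi_s(z),z)^{-1}\quad\text{a.e. where }z-\nabla\psi_s(z)\in\Omega .
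\end{equation}

For $s\in[0,2]$, let $C_j\ge1$ bound the $\mathcal C^2$ norm of $(\Gamma_j^s)^{-1}$ on $\Omega\times Z$, and let $\partial_s(\Gamma_j^s)^{-1}\succeq c_jI\succ0$ there. Put $\kappa(s)=\max_{j\le1/s}C_j/c_j$ for $s\in(0,1]$.

\emph{Step 2: an upper bound for $\psi_s$.} Fix $\hat z\in\hat K$, $\xi\in\R^n$ and $\eta\in(0,1)$. Let $\ell$ be the tangent affine function of $\varphi$ at $\hat z$, and extend $H$ affinely from $F(\hat z)$. Put $\pi=A(\hat z)\xi$ and define the affine maps
\[
Y(z)=\xi+(H(z)-H(\hat z))\pi,\qquad\alpha(z)=\tfrac12H(z)[\pi]+\eta .
\]
Then $Y(\hat z)=\xi$, and $A(z)[Y(z)]=H(z)[\pi]$ on $\ri F(\hat z)$. For a function $g$ write
\[
g^t(z)=\tfrac12\big(g(z+tY(z))+g(z-tY(z))\big).
\]
We claim that there are $M$ and $C$, independent of $z$ and of $s\in(0,1]$, such that
\begin{equation}\label{e:up}
\limsup_{t\to0}\frac{\psi_s^t(z)-\psi_s(z)}{t^2}\le\alpha(z)+MQ(z-\hat z)+C\kappa(s)\,|\partial_s^+\Theta(z,s)| .
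\end{equation}

To prove this, consider the convex function
\[
\chi=(1-Mt^2)\psi_s^t+Mt^2\ell-t^2\alpha .
\]
The set $\Lambda=\{\bar\varphi=\ell\}$ equals $\{l_2=\varphi^\sharp\}\cap F(\hat z)$. By Lemma \ref{l:K}(iii) it is a compact subset of $\ri F(\hat z)$ on which $l_2$ is tight. So on a fixed neighborhood of $\Lambda$ we have $\alpha>0$ and $\bar\varphi^t\le\bar\varphi+t^2\alpha$ for small $t$. Outside that neighborhood $\bar\varphi-\ell\ge m(1+\|z\|^2)$ for some $m>0$, while $\bar\varphi^t\le\bar\varphi+t^2Q(Y)$. Hence for a suitable $M$ we have $\chi\le\bar\varphi$ on $\R^n$ for all small $t$.

Let $z_\pm=z\pm tY(z)$ and $J_\pm=I\pm t\nabla Y$, so that $\nabla^2\psi_s^t=\frac12\sum_\pm J_\pm^\top\nabla^2\psi_s(z_\pm)J_\pm$. For bounded $z$, the two triples $(z_\pm,\nabla\psi_s(z_\pm),J_\pm)$ differ by $O(t)$, and their midpoint is $(z,\nabla\chi(z),I)+O(t^2)$. Insert \eqref{e:low} and use Taylor's formula. For $j\le1/s$ and $s'=s+C\kappa(s)t^2$ we obtain
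\[
\nabla^2(Q-\chi)\preceq\Gamma_j^s(z-\nabla\chi,z)^{-1}+CC_jt^2I\preceq\Gamma_j^{s'}(z-\nabla\chi,z)^{-1}.
\]
For small $t$ this holds a.e. near every $z\in Z$ with $z-\nabla\chi(z)\in\Omega_0$. The constraints with $j>1/s$ or $x\notin\Omega_0$ hold automatically. So Lemma \ref{l:conj}(i) shows that $\max\{\chi^\circ,l_1^\circ\}\in\mathcal A_{s'}$. Hence $\chi^\circ\le k_{s'}$, and $\chi\le\psi_{s'}$. Since $\psi_s-\ell\le Q(\cdot-\hat z)$, letting $t\to0$ gives \eqref{e:up}.

\emph{Step 3: letting $s$ depend on $z$.} Define $c$ on $[0,1]$ by $c(0)=0$ and $c'(s)=\exp\big(-\int_s^1N(\sigma)\,d\sigma/\sigma\big)$. Here $N>0$ is continuous and tends to $\infty$ at $0$ so fast that
\begin{equation}\label{e:c}
sc''(s)/c'(s)\to\infty\quad\text{and}\quad\kappa(s^2)c'(s)\to0\quad\text{as }s\to0 .
\end{equation}
Put
\[
\bar\Theta(z,s)=\int_0^1\Theta(z,\lambda s)\,d\lambda,\qquad\theta(z)=\min_{0\le s\le1}\{\bar\Theta(z,s)+c(s)\},\qquad\psi=Q-\theta .
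\]
The function $\theta$ is convex by joint convexity, and $\psi$ is a supremum of convex functions. So $\psi\in\E$, and $\psi_0\le\psi\le\psi_1$. In particular $\psi$ has the required jet and $|\psi-\varphi|\le1$. The minimizer $s(z)$ is unique and continuous, and it vanishes on $\hat K$.

Let $z\to\hat z\in\hat K$ through points where $\theta$ is twice differentiable. At $z$, the function $\theta$ is touched from above by $\bar\Theta(\cdot,s(z))+c(s(z))$. So \eqref{e:low} and Lemma \ref{l:Gamma}(iv) give $\nabla^2\theta(z)\preceq A^\sharp(\hat z)+o(1)I$.

For the reverse inequality take $\xi,\eta,Y$ as in Step 2, and put $s=s(z)$. For a function $g$ let $\mathcal Dg=\liminf_{t\to0}2(g^t(z)-g(z))/t^2$. For $z$ near $\hat z$ and $\sigma\in(0,1]$, \eqref{e:up} gives
\begin{equation}\label{e:up2}
\mathcal D\Theta(\cdot,\sigma)\ge A^\sharp(\hat z)[\xi]-3\eta-2C\kappa(\sigma)|\partial_s^+\Theta(z,\sigma)| .
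\end{equation}

Suppose first that $s=0$. Since $c'(0)=0$, the convex nonincreasing function $\Theta(z,\cdot)$ is constant. Then $\Theta(\cdot,1)$ touches $\theta$ from below at $z$, and \eqref{e:up2} gives $\mathcal D\theta\ge A^\sharp(\hat z)[\xi]-3\eta$.

Now let $0<s<1$ and put $h=\bar\Theta(z,\cdot)$. This function is $\mathcal C^1$ on $(0,\infty)$, and
\[
c'(s)=-h'(s)=\int_0^1\lambda\,|\partial_s^+\Theta(z,\lambda s)|\,d\lambda .
\]
As $|\partial_s^+\Theta(z,\cdot)|$ is nonincreasing, it is at most $2\eta^{-2}c'(s)$ on $[\eta s,s]$. Use \eqref{e:up2} and \eqref{e:c} for $\lambda\ge\eta$, and convexity for $\lambda<\eta$. Fatou's lemma then gives, for $z$ near $\hat z$,
\begin{equation}\label{e:avg}
\mathcal D\bar\Theta(\cdot,s)\ge(1-\eta)\big(A^\sharp(\hat z)[\xi]-4\eta\big).
\end{equation}

It remains to show that minimizing over $s$ loses little curvature. We have $(\sigma^2h'(\sigma))'=\sigma\,\partial_s\Theta(z,\sigma)\le0$. Integrating this gives
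\begin{equation}\label{e:h}
h(s+e)\le h(s)-c'(s)e+c'(s)\,e^2/(s+e)\quad\text{for }e>-s .
\end{equation}
Let $z'=z\pm tY(z)$ and write $s(z')=s+e$, so that $e\to0$ as $t\to0$. For small $t$, joint convexity and \eqref{e:h} give
\begin{align*}
\bar\Theta\big((1-\eta)z'+\eta z,\,s\big)&\le(1-\eta)\bar\Theta(z',s+e)+\eta\,h\big(s-\tfrac{1-\eta}{\eta}e\big)\\
&\le(1-\eta)\Big(\bar\Theta(z',s+e)+c'(s)e+\frac{2c'(s)}{\eta s}e^2\Big)+\eta h(s).
\end{align*}
If $z$ is near $\hat z$, then $c''(s)\ge6c'(s)/(\eta s)$ by \eqref{e:c}. For small $t$ the large bracket is then at most $\theta(z')-c(s)$. Thus
\[
(1-\eta)\big(\theta(z')-\theta(z)\big)\ge\bar\Theta\big((1-\eta)z'+\eta z,\,s\big)-\bar\Theta(z,s).
\]
Adding these inequalities for the two signs gives $\mathcal D\theta\ge(1-\eta)\mathcal D\bar\Theta(\cdot,s)$.

Finally, $\mathcal D\theta=\nabla^2\theta(z)[Y(z)]$, $Y(z)\to\xi$, and $\eta$ is arbitrary. With \eqref{e:avg}, both cases yield $\liminf\nabla^2\theta(z)[\xi]\ge A^\sharp(\hat z)[\xi]$. This proves \eqref{e:ess}.
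\end{proof}

To smooth $\psi$ away from $\hat K$ we need room in both constraints. Say that $\psi$ has \emph{slack} at $z$ if $\tau I\preceq\nabla^2\psi\preceq(1-\tau)I$ a.e. near $z$, for some $\tau>0$. Let $\mathcal G$ be the convex set of all $\psi\in\E$ which have the same jet as $\varphi$ on $\hat K$, satisfy \eqref{e:ess}, and differ from $\varphi$ by a bounded function. By Proposition \ref{p:ins} it is not empty.

\begin{lemma}\label{l:slack}
Some member of $\mathcal G$ has slack at every $z\notin\hat K$.
\end{lemma}
\begin{proof}
It suffices to treat one point $z\notin\hat K$. The general case then follows by taking a countable convex combination with rapidly decreasing weights.

Let $e_g\in\mathcal G$, $x=P_g(z)$ and $p=z-x$. A \emph{cut} for $g$ at $x$ is an affine $\ell$ with $\ell(x)\ge g(x)$ and $\ell<g$ on $x(K)$, and hence on $x(\hat K)$. Cuts for $g^*$ at $p$ are defined in the same way, using $p(K)$. Suppose there is no cut of either kind. By separation there are convex combinations $x=\sum\lambda_ix(z_i)$ and $p=\sum\mu_jp(z_j')$, with positive weights and $z_i,z_j'\in K$, such that
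\[
0=g(x)+g^*(p)-\ip{x,p}\ge\sum_{i,j}\lambda_i\mu_j\,\beta(z_i,z_j').
\]
Then all the $z_i$ and $z_j'$ have the same set $R$, so $z\in\hat K$, a contradiction. By symmetry we may assume that $g$ has a cut $\ell$ at $x$.

For small $\tau>0$, the function $g_1=\max\{g,\ \ell+\tau+\tau Q(\cdot-x)\}$ equals $g$ near $x(\hat K)$ and outside a compact set. So $e_{g_1}\in\mathcal G$. If $P_{g_1}(z)=x$, then $\nabla^2e_{g_1}=\frac{\tau}{1+\tau}I$ near $z$, and we are done. This is always the case when $\ell$ has slope $p$.

Otherwise define $g_2$ by $e_{g_2}=\frac12(e_g+e_{g_1})$. For every $e_g\in\mathcal G$ and $\hat x\in x(\hat K)$ we have
\[
g(\hat x)-g(x)-\ip{p,\hat x-x}=f(\hat x)+Q(z-\hat x)-e_g(z)-Q(\hat x-P_g(z)).
\]
The left side is nonnegative. The right side is concave as a function of $e_g$, and strictly so along a segment on which $P_g(z)$ varies. Hence it is positive for $g_2$. So the affine function with slope $z-P_{g_2}(z)$ that supports $g_2$ at $P_{g_2}(z)$ is a cut, and the previous paragraph applies to $g_2$.
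\end{proof}

\begin{theorem}\label{th:main}
Let $f\colon\R^n\to\bar\R$ be proper, l.s.c. and convex, let $E\subset\R^n$ be measurable with finite measure, and let $\epsilon>0$. There are a finite convex function $\tilde f$, a compact set $K\subset E$ with $|E\setminus K|<\epsilon$, and $\delta\in(0,\epsilon)$ such that

(i) $P_{\tilde f}$ is of class $\mathcal C^1$ on $\R^n$;

(ii) $P_{\tilde f}=P_f$ on $K$;

(iii) $\tilde f(x)=f(x)+\delta\dim\partial f(x)$ for all $x\in P_f(K)$.
\end{theorem}
\begin{proof}
We may assume $|E|>\epsilon$. By Lemma \ref{l:red} it suffices to find, under Assumption \ref{a:2}, a $\mathcal C^2$ member of $\mathcal G$. It is the envelope of a convex function, which is finite because it differs from $f$ by a bounded function.

Let $\psi$ be given by Lemma \ref{l:slack}, and let $(\chi_i)$ be a smooth locally finite partition of unity on $\R^n\setminus\hat K$ with compact supports. Put $\tilde\psi=\psi$ on $\hat K$ and $\tilde\psi=\sum_i\chi_i\psi^{(i)}$ elsewhere, where $\psi^{(i)}$ is a mollification of $\psi$. Off $\hat K$, the Hessian of $\tilde\psi$ is $\sum_i\chi_i\nabla^2\psi^{(i)}$ plus terms that involve only $\psi^{(i)}-\psi$ and its gradient. Since $\psi$ is $\mathcal C^1$ and has slack, the mollification radii can be taken so small that

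(a) $0\preceq\nabla^2\tilde\psi\preceq I$ off $\hat K$;

(b) $\nabla^2\tilde\psi(z)\to A(\hat z)$ as $z\to\hat z\in\hat K$ from outside $\hat K$;

(c) $|\tilde\psi-\psi|+\|\nabla\tilde\psi-\nabla\psi\|\le\min\{1,\operatorname{dist}(\cdot,\hat K)^2\}$ off $\hat K$.

By \eqref{e:ess}, $\nabla\psi$ is differentiable at each point of $\hat K$, with derivative $A$. By (c) the same is true of $\nabla\tilde\psi$. By (b) and Lemma \ref{l:K}(i), $\tilde\psi$ is $\mathcal C^2$. By (a) it belongs to $\E$, and hence to $\mathcal G$.
\end{proof}

\begin{remark}
One cannot take $\delta=0$. Let $f=|\cdot|$ on $\R$, and let $\psi\in\E$ have the same jet as $e_f$ at points $z_1\in(-1,1)$ and $z_2>1$. Then $\psi'(z)\le\min\{z,1\}$ on $[z_1,z_2]$, and the two sides have the same integral. So they are equal, and $\psi$ is not $\mathcal C^2$.

The measure of $E$ must be finite, as in \cite{AH}. For $f(x_1,x_2)=|x_1|$, any convex $\psi$ with $\nabla\psi=\nabla e_f$ outside a set of finite measure is independent of $z_2$, so $\nabla\psi=\nabla e_f$ everywhere.
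\end{remark}

\section{U-Lagrangian}\label{s:U}
Recall that if $f$ is prox-regular at $\bar x$ for $\bar g$ with respect to $\bar\epsilon$ and $\rho\ge0$, then
\begin{equation}\label{e:pr}
f(x')\ge f(x)+\ip{g,x'-x}-\rho Q(x'-x)\quad\text{for all }x'\in B(\bar x,\bar\epsilon)
\end{equation}
whenever $(x,g)$ belongs to the localization
\[
T=\{(x,g)\in\gph\partial f:\ \|x-\bar x\|<\bar\epsilon,\ \|g-\bar g\|<\bar\epsilon,\ f(x)<f(\bar x)+\bar\epsilon\}.
\]

\begin{definition}
Let $\gph\partial\tilde f$ be a $\mathcal C^1$ manifold around $(x^0,g^0)$. Let $\U$ be the projection of its tangent space at that point on the first factor, and let $\V=\U^\perp$. Following \cite{LEL}, the local U-Lagrangian is
\[
L_r(u;g_v)=\min_{v\in\V,\ \|v\|\le r}\{\tilde f(x^0+u+v)-\ip{g_v,v}\},\qquad u\in\U,\ g_v\in\V,
\]
and $W(u;g_v)$ is the set of minimizers.
\end{definition}

This is a second-order UV-decomposition of the kind considered in \cite{ELL}. It is the usual one for a prox-regular $\mathcal C^2$-partly smooth function at a relative interior subgradient.

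\begin{theorem}\label{th:prox}
Let $f$ be prox-regular at $\bar x$ for $\bar g$ with respect to $\bar\epsilon$ and $\rho$, and let $\epsilon>0$. There is a finite function $\tilde f$ such that

(i) $\tilde f+\rho Q$ is convex, and $\gph\partial\tilde f$ is an $n$-dimensional $\mathcal C^1$ submanifold of $\R^{2n}$;

(ii) $g\in\partial\tilde f(x)$ and $0\le\tilde f(x)-f(x)\le\epsilon$ for all $(x,g)\in T$ outside a set of $\mathcal H^n$-measure less than $\epsilon$;

(iii) for every $(x^0,g^0)\in\gph\partial\tilde f$ there is $r>0$ such that, near $(0,g^0_v)$, the function $L_r$ is $\mathcal C^2$ in $(u,g_v)$ and $W(u;g_v)=\{v(u,g_v)\}$. Here $v$ is a $\mathcal C^1$ map whose value and derivative vanish at $(0,g_v^0)$.
\end{theorem}
\begin{proof}
Let $k$ be the supremum over $(x,g)\in T$ of the affine functions $f(x)+\rho Q(x)+\ip{g+\rho x,\cdot-x}$. By \eqref{e:pr}, for $(x,g)\in T$ we have $k(x)=f(x)+\rho Q(x)$ and $P_k((1+\rho)x+g)=x$. Apply Theorem \ref{th:main} to $k$, with a small tolerance, on a ball containing all the points $(1+\rho)x+g$. Call the result $\tilde k$ and put $\tilde f=\tilde k-\rho Q$. The map
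\[
z\mapsto\big(P_{\tilde k}(z),\ z-(1+\rho)P_{\tilde k}(z)\big)
\]
is a $\mathcal C^1$ embedding onto $\gph\partial\tilde f$. The corresponding map for $k$ is Lipschitz, and the image of the ball contains $T$. This proves (i) and (ii).

For (iii), let $z^0$ be the parameter of $(x^0,g^0)$. The matrix $M=\nabla P_{\tilde k}(z^0)$ is symmetric, with range $\U$ and kernel $\V$. The derivative of $z\mapsto(x_u,g_v)$ at $z^0$ is $\xi\mapsto(M\xi_u,\xi_v)$, which is invertible, and the derivative of $x_v$ is $0$. So $(u,g_v)$ are local $\mathcal C^1$ coordinates on the graph, in which $x=x^0+u+v(u,g_v)$ with $v$ as stated.

With $y=g_v+\rho x_v$, the pair $(u,y)$ is another system of local coordinates. For the convex function $k_u=\tilde k(x^0+u+\cdot)$ on $\V$ we have $y\in\partial k_u(v)$, so $v=\nabla k_u^*(y)$. Fix $\tau>0$ with $\tau\rho<1$. Near the base point, $v$ is $\tau$-Lipschitz in $y$. As in the proof of Lemma \ref{l:conj}(i), there is $r>0$ such that, for all $(u,y)$ near the base point,
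\[
k_u(v')\ge k_u(v)+\ip{y,v'-v}+\tau^{-1}Q(v'-v)\quad\text{for }\|v'-v\|\le2r .
\]
Subtracting $\rho Q$ shows that $v(u,g_v)$ is the only point of $W(u;g_v)$. Finally, $d\tilde f=\ip{g,dx}$ along the graph. Hence $\nabla L_r=(g_u,-v)$, which is $\mathcal C^1$.
\end{proof}

\begin{remark}
A fast track requires in addition that $v$ be independent of $g_v$, and partial smoothness requires constant rank. Theorem \ref{th:prox} cannot be strengthened to make $\tilde f$ $\mathcal C^2$-partly smooth. Let $n=1$, and let $f'$ be continuous, strictly increasing and singular. Then $P_f$ is strictly increasing, and $P_f'=0$ on a set of positive measure. Let $z$ be a density point of the part of this set where $P_{\tilde f}=P_f$. If $\tilde f$ were $\mathcal C^2$ near $P_f(z)$, then $P_{\tilde f}'(z)>0$. If $\tilde f$ had a kink there, then $P_{\tilde f}$ would be constant on one side of $z$. Both are impossible.
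\end{remark}

\end{document}
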